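# Near-Minimal Sets of Controllable Generators for Congestion Management in Linearized Meshed Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how few generators must be controllable in order to restore frequency and manage congestion, in steady state, for every load in a given set. The network is lossless, arbitrarily meshed, and linearized at an operating point. Let $k^*$ be the convex-relaxation lower bound on the number of generators, $r$ the largest regulation range, and $N$ the number of candidates. There are four results. i) With symmetric regulation ranges, $(1+\varepsilon)k^*+2\sqrt{k^*}+1$ generators suffice if line limits are relaxed by $O(r/\varepsilon)$. This margin is independent of the network, the fleet size and the load set. For loads given by a list of scenarios, a randomized algorithm attains this size and polynomial running time in expectation. ii) With arbitrary capacity limits and convex Lipschitz costs, independent sampling needs a margin of $O(r\log^4 N/\varepsilon)$ and also nearly preserves the dispatch cost. iii) Relative to $k^*$, the exponent of $1/\varepsilon$ is optimal, and one-sided ranges can force a margin of order $r\log N$. iv) The sampling guarantee extends to sinusoidal power flow under an explicit smallness condition on the margin.

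## I. Introduction

Frequency restoration, economic dispatch and congestion management can be combined in one feedback loop, whose equilibrium solves a constrained dispatch problem [2], [3]. Such a loop can succeed only if that problem is feasible with the generators it commands. In practice these are a small part of the fleet.

Limited control coverage is treated in [4]. Wang, Liu, Pang, Low and Mei [1] allow any subset of generators to be controllable, in a nonlinear network-preserving model and without load measurement. They omit line limits, because an arbitrary subset may be unable to enforce them. They close by asking how to find a minimal set of controllable generators that can manage congestion. This paper addresses that question.

Earlier work falls into two categories. The first selects actuators directly. Minimal controllability [5] ignores capacity and line limits, and minimal disturbance decoupling [6] isolates prescribed nodes from prescribed disturbances. Closest to our problem, Mora and Steinke [7] select controllers and sensors for linear power flow with limits, treating the uncontrolled injections as uncertain. They use a mixed-integer program and a greedy search, without an a priori approximation ratio.

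The second category consists of general rounding methods. Independent rounding [8] of a dispatch to $k$ units leaves flow errors of order $r\sqrt k$. Discrepancy rounding [9], [10] treats one dispatch vector, whereas a controllable set must serve a continuum of them. Zonotope sparsification [11], [12] treats all dispatches together. However, it rescales the retained units beyond their capacities, and it retains at least as many units as the dimension, which here can equal the fleet size.

We show that Kirchhoff's laws permit a much stronger conclusion. To our knowledge, it is the first near-optimality guarantee for this selection problem on general meshed networks. Its main features are:

1. *Cardinality:* With symmetric ranges, the number of generators is within a factor $1+\varepsilon$ of the convex lower bound $k^*$, apart from an additive $2\sqrt{k^*}+1$.
2. *Line margin:* The price is a margin of $O(1/\varepsilon)$ single-unit ranges, however many buses, lines, generators and loads there are. Power balance and capacity limits hold exactly.
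3. *Economy:* With arbitrary capacity limits and convex Lipschitz costs, a random set reproduces the flows and cost of every fractional dispatch, up to polylogarithmically many unit ranges.
4. *Tightness:* Relative to $k^*$, the exponent of $1/\varepsilon$ cannot be improved, and size independence fails for one-sided ranges. With no margin, constant-factor approximation is NP-hard.

These statements concern steady states of the linearized model. Sections II and III give the model and the problem. Section IV presents the selection rules, and Section V their guarantees. Section VI treats nonlinear power flow, and Section VII concludes. Proofs are in the Appendix.

## II. Power System Models

### A. Power Network

The network has buses $\mathcal N$, oriented lines $\mathcal E$ and incidence matrix $B$. At nominal frequency, the injections $p$ and line angles $\eta=B^T\theta$ satisfy

$$p=B\,(b_e\sin\eta_e)_{e\in\mathcal E},\qquad b_e>0. \tag{1}$$

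**A1:** The network is connected and lossless, voltage magnitudes are fixed, and $|\eta_e|<\pi/2$ at the operating point.

Linearization gives the weights $w_e=b_e\cos\eta_e>0$, the matrix $W=\mathrm{diag}(w_e)$, and the Laplacian $L=BWB^T$. The DC model is the case $w=b$.

To record imbalance, attach an auxiliary bus $o$ to any one bus by a line $e_0$ of unit weight. Let $Hz$ be the linearized line flows when $z$ is injected and $\mathbf 1^Tz$ is withdrawn at $o$. The flow on $e_0$ is the total imbalance of the physical buses. If it is zero, the other entries are the physical flows.

### B. Generators and Loads

The set $\mathcal G$ contains $N$ candidate generators at given buses. Let $A$ be the matrix whose $i$th column is the column of $H$ at the bus of generator $i$. A controllable generator may deviate from its schedule by $u_i\in I_i$, at cost $f_i(u_i)$. An uncontrollable generator has $u_i=0$ once frequency is restored.

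**A2:** Each $I_i$ is a closed interval with $0\in I_i\subseteq[-r,r]$. Each $f_i$ is convex and $\Lambda$-Lipschitz on $I_i$, with $f_i(0)=0$.

The next assumption is used only where stated.

**A3:** The regulation ranges are symmetric: $I_i=[-r_i,r_i]$.

The load deviation $d$ lies in a set $\mathcal D\subseteq\mathbb R^{\mathcal N}$. The flow deviation on line $e$ should lie in $[\underline F_e,\overline F_e]$.

## III. Formulation of the Selection Problem

A vector $x\in[0,1]^{\mathcal G}$ is *$s$-sufficient* if for every $d\in\mathcal D$ there is a $u$ such that

$$u_i\in x_iI_i,\quad i\in\mathcal G, \tag{2a}$$
$$\mathbf 1^Tu=\mathbf 1^Td, \tag{2b}$$
$$\underline F_e-s\le (Au-Hd)_e\le\overline F_e+s,\quad e\in\mathcal E. \tag{2c}$$

A set $C\subseteq\mathcal G$ is $s$-sufficient if its indicator $1_C$ is. For $x=1_C$ and $s=0$, these are the constraints of the dispatch problem in [1] with line limits added. The selection problem is to minimize $|C|$ over $0$-sufficient sets.

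**A4:** The whole fleet $\mathcal G$ is $0$-sufficient.

Let $x^*$ minimize $\|x\|_1$ over $0$-sufficient vectors, and put $k^*=\|x^*\|_1$. Every $0$-sufficient set has at least $k^*$ members.

Let $\mathcal P(s)\subseteq[0,1]^{\mathcal G}$ be defined by (2) with (2b) relaxed to $|\mathbf 1^Tu-\mathbf 1^Td|\le s$. Thus $e_0$ is treated as one more line. The set $\mathcal P(s)$ is compact, convex, and closed under increasing coordinates within $[0,1]$. If $\mathcal D$ is the convex hull of listed scenarios, linear optimization over $\mathcal P(s)$ is a linear program of polynomial size, as is the computation of $x^*$.

## IV. Selection Design

### A. A Hierarchy in Every Meshed Network

In a radial network, line flows are sums of injections over nested groups. Meshed networks have a fractional version of this structure.

**Lemma 1.** Suppose A1 holds, and let $A_S$ consist of any $n\ge1$ columns of $A$. Then

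$$A_S=\sum_{0\le j\le\log_2n}F_jQ_j, \tag{3}$$

where every row of $F_j$ has $\ell_1$ norm at most $192$. Each $Q_j$ is nonnegative and has at most $2n2^{-j}$ rows. Its row sums are at most $2^j$ and its column sums are at most $1$.

Hence at most $4n$ aggregate injections determine all line flows, with bounded coefficients at each scale. The proof, in Appendix A, regards a random walk as a voter who ranks buses by first visit. It then applies the approximately stable committees of Jiang, Munagala and Wang [13]. The factorization is needed only in the analysis.

### B. Selection Rules

Both rules end with the following step, which secures enough total capacity.

*Completion with respect to $x$.* Add unselected generators to $C$ in decreasing order of $\max I_i$ until $\sum_{i\in C}\max I_i\ge\sum_ix_i\max I_i$. Then do the same with $-\min I_i$.

**Algorithm 1 (sample and re-solve).** Given $s>0$, let $K$ be the constant of Theorem 2, and set

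$$\delta_0=\min\{1,\,2s/(Kr)\},\qquad \delta_\ell=2^{-\ell}\delta_0,\qquad s_\ell=(1-2^{-\ell})s/3 .$$

Start with $C=\emptyset$ and $y=x^*$. For $\ell=0,1,\dots$:

1. Add each $i\notin C$ to $C$ independently with probability $\min\{1,y_i/\delta_\ell\}$.
2. Replace $y$ by a minimizer of $\|y\|_1$ subject to $y\ge0$ and $1_C+y\in\mathcal P(s_{\ell+1})$.
3. If $r\|y\|_1\le s/6$, complete $C$ with respect to $x^*$ and stop.

**Algorithm 2 (sample once).** Given $x\in[0,1]^{\mathcal G}$ and $\varepsilon\in(0,1]$, select each $i$ independently with probability $\min\{1,(1+\varepsilon)x_i\}$. Then complete with respect to $x$.

Once $x$ is given, Algorithm 2 uses no network, load or cost data.

## V. Near-Optimality and Tightness

### A. Symmetric Regulation Ranges

**Theorem 2.** There is an absolute constant $K$ with the following property. Suppose A1–A4 hold and $s>0$. Algorithm 1 stops almost surely and returns an $s$-sufficient set $C$, with

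$$\mathbb E|C|\le\Big(1+\frac{Kr}{s}\Big)k^*+2\sqrt{k^*}+1. \tag{4}$$

The expected number of rounds is $O(\log(2+rk^*/s))$. If $\mathcal D$ is the convex hull of listed scenarios, each round solves one linear program of polynomial size.

The proof is in Appendix B. The choice $s=Kr/\varepsilon$ gives the factor $1+\varepsilon$. If line limits must hold exactly, one tightens them by $s$ beforehand. Then A4 and $k^*$ refer to the tightened problem.

Since $\mathcal D$ is arbitrary, a single set can reproduce every dispatch of a fractional fleet.

**Corollary 3.** Suppose A1–A3 hold. Let $x\in[0,1]^{\mathcal G}$, $k=\|x\|_1$ and $s>0$. There is a set $C$ with $|C|\le(1+Kr/s)k+2\sqrt k+1$ with the following property. For every $u$ with $u_i\in x_iI_i$, there is a $u'$ supported on $C$ such that

$$u_i'\in I_i,\qquad \mathbf 1^Tu'=\mathbf 1^Tu,\qquad \|A(u'-u)\|_\infty\le s .$$

To see this, let $\mathcal D$ consist of the nodal injections of all such $u$, set $\underline F=\overline F=0$, and apply Theorem 2.

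The same set also serves after outages. If $m$ lines trip and the network stays connected, the flows of $u'$ and $u$ differ by at most $(m+1)s$. Indeed, the flow difference on each lost line is rerouted between its ends, and a unit transfer puts at most one unit on any line.

### B. General Capacity Limits and Economic Dispatch

A *fractional dispatch* has the form $x\circ v=(x_iv_i)_i$ with $v_i\in I_i$. Its cost is $\sum_ix_if_i(v_i)$, which is the true cost when $x$ is an indicator.

**Theorem 4.** There is an absolute constant $K'$ with the following property. Suppose A1 and A2 hold. Let $x\in[0,1]^{\mathcal G}$, $k=\|x\|_1$, $\varepsilon,\zeta\in(0,1]$, and

$$s=\frac{K'r}{\varepsilon}\Big(\log_2^4(2N)+\ln\frac1\zeta\Big). \tag{5}$$

Algorithm 2 returns a set $C$ with $\mathbb E|C|\le(1+\varepsilon)k+4\sqrt k+2$. With probability at least $1-\zeta$, every fractional dispatch $x\circ v$ has a counterpart $u$, supported on $C$ and with $u_i\in I_i$, such that

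$$\mathbf 1^Tu=\mathbf 1^T(x\circ v),\qquad \|A(u-x\circ v)\|_\infty\le s,\qquad \sum_if_i(u_i)\le\sum_ix_if_i(v_i)+\Lambda s. \tag{6}$$

The proof is in Appendix C.

### C. Tightness

**Theorem 5.** The following assertions hold.

1. For each $\xi>0$ there is $c>0$ such that, for every $s\ge r$, there are instances satisfying A1–A4, with $k^*$ arbitrarily large, in which every $s$-sufficient set has at least $(1+c(r/s)^{1+\xi})k^*$ members. For $0<s\le r/2$, the same holds with the bound $rk^*/(2s)$.
2. There are instances satisfying A1, A2 and A4, with $I_i=[0,r]$ and $N$ arbitrarily large, in which an $s$-sufficient set of size at most $3k^*/2$ requires $s\ge cr\log N$. Here $c>0$ is absolute.
3. Under A1–A4, with loads given by a list of scenarios, it is NP-hard to approximate the smallest $0$-sufficient set within any constant factor.

The proof is in Appendix D. The first two assertions measure the gap to the fractional optimum. They are not computational lower bounds.

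## VI. Extension to Nonlinear Power Flow

Algorithm 2 does not depend on the linearization point. We can therefore linearize at the state reached *after* a disturbance, however large the disturbance is. Only the replacement of the fractional fleet by $C$ has to be a small perturbation.

**Theorem 6.** Suppose A2 holds, and fix $x,\varepsilon,\zeta,s$ as in Theorem 4. Before sampling $C$, fix a connected lossless network with fixed voltage magnitudes, a load, and a fractional dispatch $x\circ v$. Suppose that (1) then has a solution with $\|\eta\|_\infty\le\gamma<\pi/2$. Form $W$ and $L$ at this solution, and put

$$\alpha=\frac{s}{\min_ew_e},\qquad \kappa=\frac{\|B^TL^\dagger BW\|_{\infty\to\infty}}{\cos\gamma}.$$

Assume $2\kappa\alpha\le1$. Then, with probability at least $1-\zeta$, the set returned by Algorithm 2 has a dispatch that respects the capacity limits, satisfies the cost bound in (6), and gives an exact solution $\eta'$ of (1) for the same load, with

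$$|\eta_e'-\eta_e|\le s/w_e+2\kappa\alpha^2,\qquad e\in\mathcal E. \tag{7}$$

To cover $q$ disturbances together, replace $\zeta$ by $\zeta/q$. This adds only $K'r\varepsilon^{-1}\ln q$ to $s$.

The constant $\kappa$ may grow with the network, and the theorem does not solve the nonconvex problem of finding $x$ and $v$. Appendix E gives the proof. It also shows that the additive flow bound in (6) fails for the nonlinear model without a second-order correction.

## VII. Conclusion

For linearized lossless networks with symmetric regulation ranges, the selection problem raised in [1] is governed by its convex relaxation. Nearly $k^*$ generators suffice, with a line margin that does not grow with the system. For general capacity limits and convex Lipschitz costs, random selection achieves a polylogarithmic margin, and a logarithmic one can be necessary.

The constants in our proofs are large, so the bounds are most informative for fleets of many small units. We have not tested the algorithms numerically. The results establish feasible steady states, which controllers such as [3] presuppose, and do not address transients. It remains open to close the gap between $\log N$ and $\log^4N$, and to include losses and voltage dynamics.

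## References

[1] Z. Wang, F. Liu, J. Z. F. Pang, S. H. Low, and S. Mei, "Distributed optimal frequency control considering a nonlinear network-preserving model," arXiv:1709.01543.

[2] E. Mallada, C. Zhao, and S. H. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Trans. Autom. Control*, 2017.

[3] M. Colombino, E. Dall'Anese, and A. Bernstein, "Online optimization as a feedback controller: Stability and tracking," *IEEE Trans. Control Netw. Syst.*, 2020.

[4] J. Z. F. Pang, L. Guo, and S. H. Low, "Optimal load control for frequency regulation under limited control coverage," *IREP Symposium*, 2017.

[5] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, 2014.

[6] L. C. G. Lebon, J. Lindberg, and C. Altafini, "Minimal input cardinality disturbance decoupling of coupled oscillators via output feedback with application to power networks," arXiv:2604.14977.

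[7] E. Mora and F. Steinke, "On the minimal set of controllers and sensors for linear power flow," arXiv:2003.10273.

[8] P. Raghavan and C. D. Thompson, "Randomized rounding," *Combinatorica*, 1987.

[9] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, 1986.

[10] H. Jiang and V. Reis, "A tighter relation between hereditary discrepancy and determinant lower bound," arXiv:2108.07945.

[11] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, 1989.

[12] V. Reis and T. Rothvoss, "Linear-size $\ell_1$ sparsifiers," arXiv:2606.28147.

[13] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," *STOC*, 2020; arXiv:1910.14008.

[14] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, 1985.

[15] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, 1985.

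[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge Univ. Press, 2014.

[17] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, 1954.

[18] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *STOC*, 2014.

[19] S. Jafarpour and F. Bullo, "Synchronization of Kuramoto oscillators via cutset projections," *IEEE Trans. Autom. Control*, 2019.

## Appendix

### A. Proof of Lemma 1

Consider the random walk on $\mathcal N\cup\{o\}$ with transition probabilities proportional to the line weights. Fix a set $R\ni o$. For the walk started at $a$, let $\pi_a$ be the distribution of its first bus in $R$. Let $h_a(v)$ be the probability that it visits $v$ strictly before $R$.

**Lemma A.1.** For a line $e=(v,v')$,

$$|(H(1_a-\pi_a))_e|\le\min\{1,\;h_a(v)+h_a(v')\}.$$

In particular, taking $R=\{o\}$, every entry of $H$ has magnitude at most $1$.

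*Proof.* Let $g$ be the inverse of the Laplacian grounded at $R$, extended by zero. The potential $g(\cdot,a)$ has injection $1_a-\pi_a$, so the flow in question is $\phi(a)=w_e(g(v,a)-g(v',a))$. A potential flow is acyclic, and this one has total supply at most one. Hence $|\phi|\le1$.

By symmetry of $g$, the function $\phi$ vanishes on $R$ and is harmonic outside $R\cup\{v,v'\}$. Stopping the walk on that set gives the other bound. ∎

**Lemma A.2.** Let $\mu$ be a measure of mass $M$ on the buses, and let $t>0$. There is a set $R\ni o$ with $|R\setminus\{o\}|\le t$ such that $\sum_a\mu(a)h_a(v)\le24M/t$ for every $v$.

*Proof.* This is the argument of [13], specialized to rankings. The walks induce a measure of mass $M$ on the finitely many orders of first visit. For an order $\omega$, let $T_\omega(S)$ be the earliest position of a member of $S$, with $T_\omega(\emptyset)=\infty$. Say that $v$ *beats* $S$ if $T_\omega(\{v\})<T_\omega(S)$.

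Take any measure of mass $M'$ on orders, and an integer $m\ge0$. Suppose $v$ and the $m$ members of $S$ are drawn independently from one distribution. By symmetry, $v$ beats $S$ with probability at most $1/(m+1)$ in each order. The minimax theorem therefore gives a distribution $\Delta$ on sets of size at most $m$ such that every $v$ beats $S\sim\Delta$ on expected mass at most $M'/(m+1)$.

Let $T^*_\omega$ be a median of $T_\omega(S)$ under $\Delta$. By averaging, some $S'$ in the support of $\Delta$ has $T_\omega(S')\le T_\omega^*$ on a set $\Omega'$ of mass at least $M'/2$. If $v$ beats $S'$ at $\omega\in\Omega'$, then it beats $S\sim\Delta$ there with probability at least $1/2$. Thus every $v$ beats $S'$ on mass at most $2M'/(m+1)$ within $\Omega'$.

Remove $\Omega'$ and repeat. In step $j\ge0$ use $m_j=\lfloor ct2^{-j/2}\rfloor$, where $c=1-2^{-1/2}$. The mass remaining at that step is at most $M2^{-j}$. Let $R$ consist of $o$ and all the chosen sets. Then $|R\setminus\{o\}|\le\sum_jm_j\le t$, and each $v$ beats $R$ on mass at most

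$$\sum_{j\ge0}\frac{2M2^{-j}}{ct2^{-j/2}}=\frac{2M}{c^2t}<\frac{24M}t .\qquad∎$$

*Proof of Lemma 1.* We construct the $Q_j$ inductively and assign each of their rows to a bus. Let $E_j$ have one column for each row of $Q_j$, equal to the indicator of its bus. Start with $Q_0=I$ and the generator buses, so that $A_S=HE_0Q_0$.

Given $Q_j$, apply Lemma A.2 with unit mass for each of its rows and $t=n2^{-j-1}$. Then $M\le2n2^{-j}$ and $24M/t\le96$. Obtain $\Pi_j$ from $E_j$ by replacing each column $1_a$ with $\pi_a$, and set $F_j=H(E_j-\Pi_j)$. By Lemma A.1, the rows of $F_j$ have $\ell_1$ norm at most $192$. Moreover,

$$HE_jQ_j=F_jQ_j+H\Pi_jQ_j .$$

The matrix $\Pi_jQ_j$ is nonnegative, has column sums at most $1$, and has nonzero rows only in $R$. Delete row $o$, which $H$ annihilates. Split each other nonzero row, with sum $m$, into $\lceil m2^{-j-1}\rceil$ equal parts at the same bus. The result is $Q_{j+1}$, and $H\Pi_jQ_j=HE_{j+1}Q_{j+1}$.

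The entries of $Q_{j+1}$ sum to at most $n$, so it has at most $n2^{-j-1}+t=2n2^{-j-1}$ rows. Its row and column sums are as required. When $2^{j+1}>n$, we have $t<1$ and $R=\{o\}$, so the remainder vanishes. ∎

### B. Proof of Theorem 2

We first show that almost half of any group of generators can be replaced by the rest, for all dispatches together. This step was suggested by the volume argument of [12]. The proof here combines the entropy method of Beck and Spencer [14] with shattering.

Let $S$ be a set of $n$ generators, and put $D=\mathrm{diag}(r_i/r)_{i\in S}$. For $\tau\in\{\pm1\}^S$, let $J(\tau)=\{i:\tau_i=-1\}$. Call $\tau$ *$\lambda$-good* if every vector in $[-1,1]^{J(\tau)}$ extends to some $a\in[-1,1]^S$ with $\|A_SDa\|_\infty\le\lambda$.

**Lemma B.1.** There is an absolute constant $K_1$ such that, for every $\lambda>0$, a uniform $\sigma\in\{\pm1\}^S$ has expected $\ell_1$ distance at most $K_1n/\lambda$ from the $\lambda$-good vectors.

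*Proof.* Use the factorization (3), and put

$$t_j=2^{j/2}/\lambda,\qquad \rho_j=\lambda\min\{t_j,1/t_j\}^{1/2}/2500 .$$

Then $\sum_j\rho_j\le13\lambda/2500$. For each entry $Y$ of $Q_jD\sigma$, record the integer $Z$ nearest to $Y/\rho_j$. By (3), two sign vectors with the same records satisfy

$$\|A_SD(\sigma-\sigma')\|_\infty\le192\sum_j\rho_j\le\lambda. \tag{B.1}$$

An integer variable with $\mathbb E|Z|=m$ has entropy at most

$$\ln(1+m)+m\ln(1+1/m)+\min\{m,1\}\ln2\le3\sqrt m .$$

The first two terms are the entropy of a geometric variable of mean $m$, and the last accounts for the sign.

Each $Y$ is a Rademacher sum of variance at most $2^j$, and $|Z|\le(2|Y|/\rho_j)^p$ for all $p\ge1$. Khintchine's inequality gives $\mathbb E|Z|\le(2\sqrt p\,2^{j/2}/\rho_j)^p$. Take $p=12$ if $t_j\le1$, and $p=2$ otherwise. The entropy of $Z$ is then $O(t_j^3)$ or $O(t_j^{3/2})$, respectively.

Level $j$ has at most $2n/(\lambda t_j)^2$ records. Their joint entropy over all levels is therefore at most

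$$O(n/\lambda^2)\Big(\sum_{t_j\le1}t_j+\sum_{t_j>1}t_j^{-1/2}\Big)\le c_1n/\lambda^2$$

for an absolute $c_1$. Hence some family $\mathcal F$ of at least $2^ne^{-c_1n/\lambda^2}$ sign vectors has identical records.

A family *shatters* $J$ if every sign pattern on $J$ occurs in it. Pajor's lemma [15] states that $\mathcal F$ shatters at least $|\mathcal F|$ sets. Given a pattern on a shattered set $J$, choose $\sigma,\sigma'\in\mathcal F$ extending the pattern and its negative. Then $a=(\sigma-\sigma')/2$ extends the pattern, and $\|A_SDa\|_\infty\le\lambda$ by (B.1). Convex combinations handle all of $[-1,1]^J$. Thus the good vectors have probability at least $e^{-c_1n/\lambda^2}$.

Let $h$ be the Hamming distance from $\sigma$ to the good vectors. The bounded differences inequality gives $\Pr(h=0)\le e^{-2(\mathbb Eh)^2/n}$. Hence $2\,\mathbb Eh\le\sqrt{2c_1}\,n/\lambda$. Take $K_1=\lceil\sqrt{2c_1}\rceil$. ∎

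Put $K_2=16K_1$ and $K=48K_2$.

**Lemma B.2.** Suppose $y\ge0$, $1_C+y\in\mathcal P(t)$, $\delta\in(0,1]$ and $\lambda\ge K_2$. Form $C'$ by adding each $i\notin C$ independently with probability $\min\{1,y_i/\delta\}$. Then

$$\mathbb E\min\{\|y'\|_1:\ y'\ge0,\ 1_{C'}+y'\in\mathcal P(t+\delta\lambda r)\}\le K_2\|y\|_1/\lambda .$$

*Proof.* First move all $i$ with $y_i\ge\delta$ into $C$, and put $z=y/\delta$ on the other coordinates. Then $1_C+\delta z\in\mathcal P(t)$.

Let $\mathcal U$ be the set of binary vectors $U$ on $\mathcal G\setminus C$ with $1_C+\delta U\in\mathcal P(t+\delta\lambda r)$. It contains the all-ones vector. Define $\Psi(z)=\mathbb E\,\mathrm{dist}_1(X,\mathcal U)$, where the $X_i$ are independent Bernoulli variables with means $z_i$. The function $\Psi$ is multilinear, and coupling shows that it is $1$-Lipschitz in $\ell_1$.

For any $U\in\mathcal U$, the restriction of $\delta U$ to the unsampled generators is a feasible $y'$. It therefore suffices to prove $\Psi(z)\le K_2\|z\|_1/\lambda$. By rounding $z$ upward and passing to a limit, we may assume its entries are multiples of $2^{-m}$.

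We remove one binary digit at a time, as in [9]. Put $z^m=z$. For $j=m,\dots,1$, let $S_j$ be the coordinates where $z^j$ is an odd multiple of $2^{-j}$. Then $|S_j|\le2^j\|z^j\|_1$. Draw uniform signs $\sigma^j$ on $S_j$, and let $\tau^j$ be a nearest $\lambda_j$-good vector, with $\lambda_j=\lambda2^{j/2}/3$. Set $z^{j-1}=z^j+2^{-j}\tau^j$.

Consider any dispatch $u$ allowed by $1_C+\delta z^j$. For each $i\in J(\tau^j)$, choose $a_i\in[-1,1]$ such that

$$|u_i+\delta2^{-j}r_ia_i|\le\delta z_i^{j-1}r_i .$$

Extend $a$ to $S_j$ by goodness. The same inequality then holds on the rest of $S_j$, where the range has grown. This change of dispatch moves every flow, including that on $e_0$, by at most $\delta2^{-j}\lambda_jr$. Since $\sum_{j\ge1}2^{-j}\lambda_j<\lambda$, we get $z^0\in\mathcal U$ and $\Psi(z^0)=0$.

Let $\beta_j=2^{-j}\mathbb E\|\tau^j-\sigma^j\|_1$ and $\beta=\sum_j\beta_j$. Multilinearity and the Lipschitz property give

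$$\mathbb E\Psi(z^j)=\mathbb E\Psi(z^j+2^{-j}\sigma^j)\le\mathbb E\Psi(z^{j-1})+\beta_j ,$$

so $\Psi(z)\le\beta$. Likewise $\mathbb E\|z^{j-1}\|_1\le\mathbb E\|z^j\|_1+\beta_j$, so $\mathbb E\|z^j\|_1\le\|z\|_1+\beta$ for all $j$. Lemma B.1 now yields

$$\beta\le\sum_{j\ge1}\frac{3K_12^{-j/2}}{\lambda}(\|z\|_1+\beta)\le\frac{8K_1}\lambda(\|z\|_1+\beta).$$

As $\lambda\ge16K_1$, it follows that $\beta\le K_2\|z\|_1/\lambda$. ∎

**Lemma B.3.** Suppose A1 and A2 hold, and $C$ contains a set sampled independently with probabilities at least $x_i$. Each pass of the completion adds at most $2\sqrt{\|x\|_1}+1$ generators in expectation.

After completion, suppose the total of a dispatch on $C$ is within $t$ of the total of a fractional dispatch. Then the totals can be made equal within the capacity limits. This changes each flow by at most $t$ and the cost by at most $\Lambda t$.

*Proof.* Order all generators as in the pass. Let $M\ge0$ be the maximum of $\sum_{i\in P}x_i-|C\cap P|$ over prefixes $P$. Coupling with Bernoulli variables of means $x_i$ and applying Doob's $L^2$ inequality gives $\mathbb EM\le2\sqrt{\|x\|_1}$.

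Add the first $\lceil M\rceil$ unselected generators, or all of them if there are fewer. Every prefix then has $|C\cap P|\ge\sum_{i\in P}x_i$. Summation by parts gives the required capacity inequality, so the pass adds no more than these.

After both passes, the desired total lies in $\sum_{i\in C}I_i$. We reach it by moving coordinates in one direction, by at most $t$ in $\ell_1$. The bounds follow from $|A_{ei}|\le1$ and A2. ∎

*Proof of Theorem 2.* Put $\lambda=s/(6\delta_0r)$. Then $\lambda\ge4K_2$ and $s_{\ell+1}-s_\ell=\delta_\ell\lambda r$. Let $y^\ell$ be the vector at the start of round $\ell$, or zero if the algorithm has stopped. Lemma B.2 gives

$$\mathbb E\|y^\ell\|_1\le(K_2/\lambda)^\ell k^*\le4^{-\ell}k^* .$$

By Markov's inequality, round $\ell\ge1$ occurs with probability at most $4^{-\ell}\cdot6rk^*/s$. This proves termination and the bound on the number of rounds.

The expected number of sampled generators is at most

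$$\sum_{\ell\ge0}\frac{\mathbb E\|y^\ell\|_1}{\delta_\ell}\le\frac{k^*}{\delta_0}\Big(1+\frac{4K_2}\lambda\Big).$$

If $\delta_0=1$, the right side is $(1+24K_2r/s)k^*$. Otherwise $\lambda=4K_2$, and it is $Krk^*/s$. Under A3 the second completion pass adds nothing, so Lemma B.3 gives (4).

At termination, $1_C+y\in\mathcal P(s/3)$. Discarding $y$ changes each flow by at most $r\|y\|_1\le s/6$, so $1_C\in\mathcal P(s/2)$. For each $d\in\mathcal D$, the total $\mathbf 1^Td$ is that of a dispatch allowed by $x^*$. Lemma B.3 restores exact balance with a further flow change of at most $s/2$. Hence $C$ is $s$-sufficient. ∎

### C. Proof of Theorem 4

The size bound follows from Lemma B.3. For the rest, scale so that $r=\Lambda=1$, and put $m=\log_2(2N)$. Let $X$ be the indicator of the sample before completion.

*Reduction to prices.* For line multipliers $\mu$, including one for $e_0$, and $\nu\ge0$ with $\|\mu\|_1+\nu\le1$, define

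$$g_i=\max_{a\in I_i}\{(A^T\mu)_i\,a-\nu f_i(a)\}\in[0,1].$$

Let $\mathcal T$ be the set of these vectors $g$. Suppose that

$$\sum_i(x_i-X_i)g_i\le t\quad\text{for all }g\in\mathcal T. \tag{C.1}$$

Fix $v$, and let $u$ range over dispatches on the sample. By the minimax theorem,

$$\min_u\max_{\mu,\nu}\Big\{\mu^TA(x\circ v-u)+\nu\sum_i\big(f_i(u_i)-x_if_i(v_i)\big)\Big\}\le\max_{g\in\mathcal T}\sum_i(x_i-X_i)g_i\le t .$$

Thus a single $u$ has flow error, imbalance and excess cost all at most $t$. Lemma B.3 then gives (6) for any $s\ge2t$. It remains to prove (C.1), which we do by the standard method of chaining with lower brackets.

*Covering.* Lemma 1 gives $A^T\mu=\sum_jQ_j^T\mu_j$, where $\mu_j=F_j^T\mu$ and $\|\mu_j\|_1\le192$. There are at most $m$ levels, and the $\mu_j$ have at most $4N$ entries altogether.

Given $\delta\in(0,1]$, round these entries toward zero to multiples of $\delta/(4m)$. There are at most $(8N+1)^{768m^2/\delta}$ outcomes. Because the column sums of $Q_j$ are at most $1$, each coordinate of $A^T\mu$ changes by at most $\delta/4$. Also round $\nu$ down to a multiple of $\delta/4$.

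Each $g_i$ is $1$-Lipschitz in $(A^T\mu)_i$ and in $\nu$. Subtracting $\delta/2$ from the rounded values therefore gives a vector $\hat g_\delta$ with $g-\delta\le\hat g_\delta\le g$. As $g$ ranges over $\mathcal T$, this vector takes at most $\exp(c_2m^3/\delta)$ values, for an absolute $c_2$.

*Chaining.* Put $g^0=0$ and $g^\ell=\max\{g^{\ell-1},\hat g_{2^{-\ell}}\}$ coordinatewise. The increment $g^\ell-g^{\ell-1}$ lies in $[0,2^{1-\ell}]^N$ and takes at most $\exp(2c_2m^32^\ell)$ values.

For any fixed $h\in[0,b]^N$,

$$\Pr\Big(\sum_i(x_i-X_i)h_i>t'\Big)\le e^{-\varepsilon t'/b}. \tag{C.2}$$

To verify this, put $a=\varepsilon h_i/b\le\varepsilon$. If $i$ is sampled surely, then $e^{a(x_i-X_i)}\le1$. Otherwise

$$\mathbb Ee^{a(x_i-X_i)}\le\exp\big(x_i[a-(1+\varepsilon)(1-e^{-a})]\big)\le1,$$

since $1-e^{-a}\ge a(1-\varepsilon/2)$ and $(1+\varepsilon)(1-\varepsilon/2)\ge1$. Independence and Markov's inequality give (C.2).

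Apply (C.2) to all possible increments at levels $1\le\ell\le\ell^*=\lceil\log_2N\rceil$, with

$$t'_\ell=2^{1-\ell}\big(2c_2m^32^\ell+\ell+\ln(1/\zeta)\big)/\varepsilon .$$

The total failure probability is at most $\zeta\sum_{\ell\ge1} e^{-\ell}<\zeta$. The remainder $g-g^{\ell^*}$ contributes at most $N2^{-\ell^*}\le1$. Since $\ell^*\le m$, inequality (C.1) holds with

$$t=1+\big(4c_2m^4+4+2\ln(1/\zeta)\big)/\varepsilon .$$

This gives (5) for a suitable $K'$. ∎

### D. Proof of Theorem 5

Scale so that $r=1$. We use the following networks. Each of several *hubs* is joined to a central bus by a line of weight $\beta$. Each of $n$ generator buses $i$ is joined by unit-weight lines to a nonempty set $N_i$ of hubs.

Set the central angle to zero, and let $z$ be the net injection at the other buses. Balance at bus $i$ gives $\theta_i=(z_i+\sum_{h\in N_i}\theta_h)/|N_i|$. Hence the flow from hub $h$ to the centre is

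$$\beta\theta_h=z_h+\sum_{i:\,h\in N_i}\frac{z_i}{|N_i|}+\epsilon_h,\qquad |\epsilon_h|\le2n\max_{h'}|\theta_{h'}|\le\frac{2n\|z\|_1}\beta. \tag{D.1}$$

Below, $\|z\|_1\le2n$. A large $\beta$ thus makes $\epsilon_h$ as small as we wish, and we always take $|\epsilon_h|\le1$.

*Assertion 1.* Fix an even $p\ge4$ with $2/(p-2)\le\xi$. Take $q$ hubs and one generator for each $p$-subset of them, so $n=\binom qp$. Let $I_i=[-1,1]$ and $\underline F=\overline F=0$. Allow all loads $|d_i|\le1/2$ at generator buses.

Join any number of copies at the central bus. Serving loads locally shows that $x\equiv1/2$ is $0$-sufficient. The largest total load shows that it is optimal. So $k^*$ equals $n/2$ per copy.

Let $C$ be the part of an $s$-sufficient set in one copy, with $s\ge1$. For $a\in\{\pm1\}^q$, write $a(i)=\sum_{h\in N_i}a_h$, and choose the load $d_i=\frac12\operatorname{sign}a(i)$. By (D.1), a feasible response satisfies $|\sum_{i:h\in N_i}(u_i-d_i)|\le2ps$ at every hub. Therefore

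$$G(a):=\sum_i\big(\tfrac12-1_C(i)\big)|a(i)|\le\sum_i(d_i-u_i)a(i)\le2pqs. \tag{D.2}$$

We bound $\max G$ from below by Fourier analysis, in the spirit of [11]. The top Fourier coefficient of $|a_1+\dots+a_p|$ has magnitude

$$c_p=2^{2-p}\binom{p-2}{p/2-1}>0,$$

because the second difference of $j\mapsto|p-2j|$ is $4$ at one point and zero elsewhere. The polynomial $G$ has degree at most $p$, and its coefficient on each $N_i$ is $\pm c_p/2$. For uniform $a$, it follows that $\operatorname{Var}G\ge nc_p^2/4$.

A polynomial $P$ of degree at most $p$ on the cube satisfies $(\mathbb EP^2)^{1/2}\le e^p\,\mathbb E|P|$ [16, Theorem 9.22]. With $c'=c_pe^{-p}/4$, we obtain

$$\max G\ge\mathbb EG+\tfrac12\mathbb E|G-\mathbb EG|\ge(n/2-|C|)\,m_p+c'\sqrt n,$$

where $m_p=\mathbb E|a(i)|\in(0,p]$.

Choose the least $q\ge p$ with $c'\sqrt n\ge4pqs$. Then $\sqrt n=O_p(s^{p/(p-2)})$, and (D.2) gives

$$|C|\ge\frac n2\Big(1+\frac{c'}{p\sqrt n}\Big)\ge\frac n2\big(1+cs^{-1-\xi}\big).$$

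Summing over copies proves the claim for $s\ge1$.

For $s\le1/2$, take a star with a generator and a load $|d_i|\le2s$ at each of $N$ leaves, and $\underline F=\overline F=0$. Then $k^*=2sN$, while an $s$-sufficient set must contain every generator.

*Assertion 2.* Take two groups of $q$ hubs, and one generator for each pair with one hub from each group. Thus $N=q^2$. Let $I_i=[0,1]$ and $\underline F=\overline F=0$, and allow all loads $d_i\in[0,1/2]$ at generator buses. As before, $k^*=N/2$.

If $|C|\le3N/4$, the unselected generators form a bipartite graph of density at least $1/4$. By [17], it contains a complete bipartite subgraph $J\times J'$ with $|J|=|J'|=t=\Omega(\log q)$. Put load $1/2$ at these $t^2$ generator buses, and none elsewhere.

A feasible $u$ is nonnegative and has total $t^2/2$. Each selected generator is adjacent to at most one hub in $J\cup J'$, while each loaded bus is adjacent to two. Summing (D.1) over these $2t$ hubs gives

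$$\tfrac12\big(t^2-t^2/2\big)\le2t(s+1).$$

Hence $s\ge t/8-1$.

*Assertion 3.* Given a set cover instance, use its $q$ elements as hubs and its sets as the $N_i$. Let $I_i=[-1,1]$ and $\beta=16qn^2$, so that $|\epsilon_h|\le1/(4q)$. Scenario $h$ places load $1/q$ at hub $h$ and load $1-1/q$ at the centre. Require each hub-to-centre flow to be at least $-1/(2q)$, and make all other limits too large to bind.

If some $i\in C$ covers $h$, then $u_i=1$ serves scenario $h$, by (D.1). If none does, the flow from $h$ is at most $-3/(4q)$. The $0$-sufficient sets are therefore exactly the covers. Approximating set cover within any constant factor is NP-hard [18]. ∎

### E. Proof of Theorem 6

Apply Theorem 4 with the weights at $\eta$, and let $u$ be the resulting dispatch. Let $\Delta^0$ be the linearized change in line angles, so that $|\Delta_e^0|\le s/w_e\le\alpha$. The change in injections is $BW\Delta^0$.

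We use the cutset projection $P=B^TL^\dagger BW$ of [19], which satisfies $BWP=BW$. Define

$$\rho_e(\Delta)=\frac{\sin(\eta_e+\Delta_e)-\sin\eta_e}{\cos\eta_e}-\Delta_e,\qquad |\rho_e(\Delta)|\le\frac{\Delta_e^2}{2\cos\gamma}.$$

On the cube $\|\Delta\|_\infty\le2\alpha$, we have $\|P\rho(\Delta)\|_\infty\le2\kappa\alpha^2\le\alpha$. By Brouwer's theorem, the map $\Delta\mapsto\Delta^0-P\rho(\Delta)$ has a fixed point in this cube. The fixed point lies in the range of $B^T$ and satisfies $BW(\Delta+\rho(\Delta))=BW\Delta^0$. Thus $\eta'=\eta+\Delta$ solves (1) for the dispatch $u$, and (7) holds. ∎

*Need for a second-order term.* Join buses $a$ and $a'$ by a line with $b_e=N$. Join each of $N$ generator buses to both $a$ and $a'$ by lines with $b_e=1$. Start from $\theta_a=\phi$, $\theta_{a'}=-\phi$ and $\theta_i=0$, where $\phi=\pi/8$. Let $I_i=[-r,r]$ with $r\le1$, and add load $r/2$ at every generator bus. The fractional fleet $x\equiv1/2$ preserves the state exactly.

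Suppose at least $N/4$ generators are uncontrollable. Take any solution with line angles in $(-\pi/2,\pi/2)$, shifted so that $\theta_a=-\theta_{a'}=\phi'$. An uncontrollable bus satisfies $2\sin\theta_i\cos\phi'=-r/2$, so $\cos\theta_i\le1-r^2/32$. The balances at $a$ and $a'$ give

$$\sin2\phi'+\frac{\sin\phi'}N\sum_i\cos\theta_i=\sin2\phi+\sin\phi .$$

The mean of the cosines lies in $(0,\,1-r^2/128]$, so $\phi'\ge\phi+cr^2$ for an absolute $c>0$. The flow on the line from $a$ to $a'$ therefore rises by $\Omega(Nr^2)$, whichever generators are selected.
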